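# Noisy ReLU Regression with Arbitrary Design: An Optimal Polynomial-Time Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fitting one ReLU to $n$ samples with $p$ features, when the responses are generated by a ReLU plus Gaussian noise of standard deviation $\sigma$. We give a polynomial-time algorithm with mean squared prediction error $\tilde O(\sigma^2\sqrt{p/n})$ for every design, every threshold vector and every true parameter. No norm, condition number or bit length enters this bound. On such data the algorithm approximates the non-convex least-squares optimum within a factor $1+\tilde O(\sqrt{p/n})$. If Learning with Errors is hard for polynomial time, both guarantees are optimal up to $n^{o(1)}$ in every regime $p=n^\gamma$ with $0<\gamma<1$.

## 1 Introduction

Fitting a single ReLU is the simplest non-convex training problem for neural networks. Given a design $X=(X_1,\dots,X_n)\in\mathbb R^{p\times n}$, thresholds $t\in\mathbb R^n$ and responses $Y\in\mathbb R^n$, it reads

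$$
z_{\rm opt}=\min_{\beta\in\mathbb R^p} f(\beta),\qquad f(\beta)=\|\max\{t,X^\top\beta\}-Y\|_2^2. \tag{ReLU-Regression}
$$

Dey, Wang and Xie [7] proved that this problem is NP-hard and gave an $n$-approximation algorithm. They tested their methods on data from the model

$$
Y=\max\{t,X^\top\beta^*\}+\epsilon,\qquad \epsilon_i\sim N(0,\sigma_i^2)\text{ independent},\quad \sigma_i\le\sigma, \tag{Model}
$$

with equal variances and a Gaussian design. We allow any design, and we do not require $Y_i>t_i$. Besides $f$, the quantity of interest is the prediction error

$$
\mathcal E(\beta)=\|\max\{t,X^\top\beta\}-\max\{t,X^\top\beta^*\}\|_2^2 .
$$

Linear least squares has error of order $\sigma^2p$, whatever $X$ and $\beta^*$ are. An exact solution of ReLU-Regression does equally well, up to a logarithm. We ask how much of this assumption-free guarantee survives in polynomial time.

We prove three results. (1) Error $\tilde O(\sigma^2\sqrt{pn})$ is attainable in polynomial time for all $X$, $t$ and $\beta^*$. This is our main result, and it is unconditional. In particular, $\tilde O(p)$ samples always bring the error per sample below the noise level. (2) The same algorithm has approximation ratio $1+\tilde O(\sqrt{p/n})$ under (Model). (3) Under the Learning with Errors (LWE) assumption, the joint dependence on $p$ and $n$ is optimal in both statements.

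**Literature.** For arbitrary responses, approximation within $(np)^{1/\mathrm{poly}\log\log(np)}$ is NP-hard [14]. The closest result under (Model) appears in the later version [8] of [7]. For i.i.d. designs and $n\to\infty$, it gives the ratio $\frac32+\frac{2+2\Delta^2}{\sqrt{2\pi}\,\sigma}$, where $\Delta^2$ is the variance of $X_i^\top\beta^*$. GLM-tron [16] has error $\tilde O(\|\beta^*\|_2/\sqrt n)$ per sample for inputs in the unit ball and bounded responses. Refinements such as [10, 21] assume norm bounds or regular input distributions. Forster transforms are used for ReLU regression in [12], in a model where most responses are exact. We know of no earlier polynomial-time bound under (Model) that depends only on $n$, $p$ and $\sigma$ and is nontrivial for $n=\tilde O(p)$.

LWE-based hardness is known for agnostic learning of ReLUs and halfspaces [11, 20]. From these works we take the idea of a response that is periodic in a hidden linear form. We also use modulus switching [4]. Our hard instances, however, must follow (Model). For halfspaces with random label noise, quadratic gaps were shown for statistical query algorithms in [9].

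Our algorithm borrows several tools: the convex matching loss [2, 16], row reweighting to cap leverage scores [6], level-dependent thresholds from list labeling [15], noise attached to a binary tree [5, 13], and conditioning on adaptive Gaussian measurements [3]. Leverage scores under row deletions are also maintained in [18], for a different purpose.

## 2 Main Theoretical Results

Throughout, $1\le p\le n$, $n\ge2$, and $C$ denotes absolute constants. The inputs $X,t,\sigma$ are rational. Real responses and Gaussian random numbers are read bit by bit.

**Theorem 1.** *There is a randomized algorithm that takes $X,t,Y,\sigma$ and an integer $R\ge\max\{1,\|\beta^*\|_\infty\}$, runs in expected time polynomial in the encoding length of $(X,t,\sigma,R)$, and returns a vector $\hat\beta$. Under (Model), with probability at least $1-1/n$,*

$$
\mathcal E(\hat\beta)\le C\sigma^2\big(\sqrt{pn}\,\log^4 n+p\log^7 n\big).
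$$

The bound $R$ affects only the running time, through $\log R$. Theorem 1 raises three questions, which the next subsections answer.

1. *Approximation ratio*: What does it imply for the objective of ReLU-Regression?
2. *Algorithm*: How can an estimator avoid all dependence on the scale of $X^\top\beta^*$?
3. *Optimality*: Can a polynomial-time method do better?

### 2.1 Approximation ratio

Objective value and prediction error are linked by a standard estimate.

**Proposition 1.** *With probability at least $1-n^{-3}$, every $\beta\in\mathbb R^p$ satisfies*

$$
\tfrac12\mathcal E(\beta)-C\sigma^2p\log n\ \le\ f(\beta)-f(\beta^*)\ \le\ 2\mathcal E(\beta)+C\sigma^2p\log n .
$$

Thus an exact minimizer of $f$ has error $O(\sigma^2p\log n)$. For our algorithm we obtain:

**Corollary 1.** *Suppose that all $\sigma_i=\sigma$ and $n\ge Cp\log^6n$. With probability at least $1-2/n$,*

$$
f(\hat\beta)\le\big(1+C\sqrt{p/n}\,\log^4n\big)\,z_{\rm opt}.
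$$

See Sections 3.1 and 3.4 for the proofs.

### 2.2 Approximation Algorithm

Divide $X,t,Y$ by $\sigma$, so that $\sigma=1$. Write $x^\pm=\max\{\pm x,0\}$ and

$$
u(\beta)=X^\top\beta-t,\qquad u^*=u(\beta^*),\qquad \mu=(u^*)^+,\qquad y=Y-t=\mu+\epsilon .
$$

Set

$$
\mathcal B=[-R,R]^p,\qquad K=\lfloor\log_2n\rfloor+1,\qquad L=\lceil5\sqrt K\rceil,\qquad \delta=\frac1{12RLKn^3}.
$$

The usual convex surrogate for $f$ is $\sum_i\big[\frac12(u_i^+)^2-y_iu_i\big]$. Its analysis contains the term $\langle\epsilon,u-u^*\rangle$, which is large when some $u_i^*$ are very negative. Suppose that the noise acts on the design exactly as some vector $\zeta$ does, where $|\zeta_i|\le\lambda_i$ and the $\lambda_i$ are small and known. Adding $\sum_i\lambda_iu_i$ to the surrogate then gives every term containing $(u_i^*)^-$ a favorable sign.

The resulting fit is accurate only on average under a distribution that depends on the fit itself. We therefore draw one index from that distribution, keep its prediction, delete it, and repeat. The difficulty is to keep the $\lambda_i$ small through $n$ adaptive rounds that reuse the same noise. We achieve this with row weights that change rarely and with added noise, both organized along a tree.

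**The tree.** Divide the rounds $1,\dots,n$ into phases. A phase that begins with $m$ undeleted indices lasts $\lceil m/2\rceil$ rounds, so there are at most $K$ phases. Give the rounds of a phase the positions $0,1,\dots,\lceil m/2\rceil-1$.

The parent of position $j\ge1$ is position $j-2^{\nu(j)}$ of the same phase, where $2^{\nu(j)}$ is the largest power of two dividing $j$. The parent of position $0$ is an extra root, called $0$. Write $\mathrm{pa}(r)$ for the parent of round $r$, and $a\preceq r$ if $a$ is $r$ or an ancestor of $r$. The depth $h(r)$ of a round lies between $1$ and $K$. With $m$ the initial size of its phase, put

$$
\kappa_r=h(r)\cdot 4p/m .
$$

**The weights.** For $w\in[0,1]^n$, let $A(w)$ be the $(n+p)\times p$ matrix whose rows are $w_iX_i^\top$, followed by the rows of $\delta I_p$. Let $P(w)$ be the orthogonal projection onto its column space. The *leverage scores* are $\tau_i(w)=P(w)_{ii}$.

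The procedure $\mathrm{CAP}(w,\kappa)$ repeats the following step while some $i\in[n]$ has $\tau_i(w)>\kappa$: multiply the first such $w_i$ by $1-\frac1{4K}$. Round $r$ uses weights $w^r$ returned by CAP. We write $A_r=A(w^r)$, $P_r=P(w^r)$ and $P_0=0$.

**The noise bounds.** For a round $s$ and a downward path $a=a_0,a_1,\dots,a_k=s$ in the tree, let

$$
M_{a,s}=(I-P_{a_0})\cdots(I-P_{a_{k-1}})P_s .
$$

In particular $M_{s,s}=P_s$. For $i\in[n+p]$, define

$$
Q_{r,i}=\sum_{a\preceq r}\ \sum_{1\le s\le r,\ a\preceq s}\|\mathrm{row}_i(M_{a,s})\|_2^2 .
$$

Let $\rho_{r,i}$ be the least number $2^j$, $j\in\mathbb Z$, with $\rho_{r,i}^2\ge 1/n+2KQ_{r,i}$. Put $\lambda_{r,i}=L\rho_{r,i}$. These numbers are computable from $w^1,\dots,w^r$.

---

**Algorithm 1: Approximation Algorithm (one run)**

1. Set $S_1=[n]$.
2. **For** $r=1,\dots,n$:
   - (a) If $\mathrm{pa}(r)=0$, let $w$ be the indicator vector of $S_r$. Otherwise let $w$ be $w^{\mathrm{pa}(r)}$ with its entries outside $S_r$ set to zero. Set $w^r=\mathrm{CAP}(w,\kappa_r)$.
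   - (b) Draw $g^r\sim N(0,I_{n+p})$. Set
   $$c^r=A_r^\top\Big((y,0)+\sum_{0\ne a\preceq r}g^a\Big),\qquad \hat c^r=\delta\lfloor c^r/\delta\rfloor .$$
   - (c) Set $v^r=u(\beta^r)$, where
   $$\beta^r\in\arg\min_{\beta\in\mathcal B}\ \sum_{i=1}^n w_i^r\Big[\tfrac12\big(u_i(\beta)^+\big)^2+\lambda_{r,i}u_i(\beta)\Big]-\langle\hat c^r,\beta\rangle .$$
   - (d) Draw $i_r$ from the distribution $\pi^r_i\propto w_i^r\big(L+(v_i^r)^-\big)$. Set $S_{r+1}=S_r\setminus\{i_r\}$.
3. For each $r$ and $i=i_r$, project $(v_i^r)^+$ onto $[\lfloor y_i\rfloor-L,\lfloor y_i\rfloor+L]$. Let $\hat\mu_i$ be the positive part of the result.
4. **Return** a minimizer over $\mathcal B$ of
$$H(\beta)=\sum_{i=1}^n\Big[\tfrac12\big(u_i(\beta)^+-\hat\mu_i\big)^2+\hat\mu_i\,u_i(\beta)^-\Big].$$

---

The function $H$ is convex, because its $i$-th term equals $\frac12(u_i^+)^2-\hat\mu_iu_i+\frac12\hat\mu_i^2$. The algorithm of Theorem 1 makes $K$ independent runs and returns the output with the smallest $f$, up to additive error $1$.

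Its analysis rests on two facts: the bounds $\lambda_{r,i}$ are small where they are used, and they are valid.

**Proposition 2.** *For every deletion order $i_1,\dots,i_n$,*

$$
\sum_{r=1}^n\lambda_{r,i_r}^2\le CK^7p .
$$

Call round $r$ *certified* if there is $\zeta\in\mathbb R^{n+p}$ with

$$
c^r=A_r^\top\big((\mu,0)+\zeta\big),\qquad |\zeta_i|\le\lambda_{r,i}\ \text{ for all } i\in[n+p].
$$

**Proposition 3.** *With probability at least $1-12n^{-15}$, all rounds of a run are certified.*

The proofs are in Sections 3.2 and 3.3.

### 2.3 Optimality

Let $\chi$ be the distribution $N(0,d)$ rounded to the nearest integer.

**Assumption (LWE).** *Fix any integer $c\ge2$, and let $q$ be the least prime with $q\ge d^c$. Draw $s\sim\chi^d$. No randomized polynomial-time algorithm distinguishes, with advantage $1/10$ for all large $d$, between polynomially many independent samples of the following two kinds:*

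- *$(a,\langle a,s\rangle+e \bmod q)$, with $a$ uniform in $\mathbb Z_q^d$ and $e\sim\chi$;*
- *uniform elements of $\mathbb Z_q^d\times\mathbb Z_q$.*

This is the usual normal form of LWE. If it fails, there is a polynomial-time quantum algorithm that approximates the length of a shortest nonzero vector of every lattice within a polynomial factor [1, 19].

**Theorem 2.** *Assume LWE. Fix a rational $\gamma\in(0,1)$ and $\eta>0$, and let $p=\lfloor n^\gamma\rfloor$. No randomized polynomial-time algorithm does either of the following with probability $2/3$, for all large $n$ and all instances of (Model):*

*(a) output a vector $\hat\mu\in\mathbb R^n$, not necessarily of ReLU form, with*
$$\|\hat\mu-\max\{t,X^\top\beta^*\}\|_2^2\le\sigma^2\sqrt{pn}\;n^{-\eta};$$

*(b) output $\beta$ with $f(\beta)\le\big(1+\sqrt{p/n}\;n^{-\eta}\big)z_{\rm opt}$.*

*This holds even when $t=0$, all $\sigma_i=\sigma=1$, $\|\beta^*\|_\infty\le n$, and the entries of $X$ are integers of absolute value at most $n^2$.*

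So the best error per sample in polynomial time is $\sigma^2\sqrt{p/n}$, against $\sigma^2p/n$ without a time limit, up to factors $n^{o(1)}$. The proof is in Section 3.5.

## 3 Proofs of main results

We keep the normalization $\sigma=1$.

### 3.1 Objective value and prediction error

*Proof of Proposition 1.* The sets $I(\beta)=\{i:u_i(\beta)>0\}$ are cut from the points $(X_i,t_i)\in\mathbb R^{p+1}$ by homogeneous halfspaces. By Sauer's lemma there are at most $(n+1)^{p+1}$ of them.

For fixed $I(\beta)$, the vector $u(\beta)^+-\mu$ lies in a fixed subspace of dimension at most $p+2$. By Gaussian concentration, the projection of $\epsilon$ onto this subspace has norm above $\sqrt{p+2}+x$ with probability at most $e^{-x^2/2}$. A union bound shows that, with probability at least $1-n^{-3}$,

$$
|\langle\epsilon,u(\beta)^+-\mu\rangle|\le C\sqrt{p\log n}\,\sqrt{\mathcal E(\beta)}\qquad\text{for all }\beta .
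$$

Since $f(\beta)-f(\beta^*)=\mathcal E(\beta)-2\langle\epsilon,u(\beta)^+-\mu\rangle$, the AM–GM inequality gives both bounds. ∎

### 3.2 The weights change rarely

For $i\in[n]$ we have $\tau_i(w)=w_i^2X_i^\top(A(w)^\top A(w))^{-1}X_i$. We use three consequences of the definitions.

- The $n+p$ leverage scores sum to $p$.
- Lowering some weights cannot lower the score of any other row, including the last $p$ rows.
- Multiplying $w_i$ by $\theta<1$ multiplies $\tau_i$ by at least $\theta^2$.

Hence, when $\mathrm{CAP}(w,\kappa)$ ends, all $i\in[n]$ have $\tau_i\le\kappa$. By considering the last time a weight was lowered, we also get

$$
\tau_i\ge\big(1-\tfrac1{2K}\big)\kappa\quad\text{for every index } i \text{ that CAP changed}. \tag{1}
$$

Let $e_r=\|(I-P_{\mathrm{pa}(r)})P_r\|_F^2$.

**Claim 1.** *For every deletion order, each $w^r$ has an entry equal to $1$. Moreover,*

$$
\sum_r\kappa_r\le4K^2p,\qquad \sum_re_r\le7K^4p .
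$$

*Proof.* Fix a phase of initial size $m$ and let $\kappa=4p/m$.

Suppose $i\in S_r$ and $w_i^r<1$. Let $a\preceq r$ be the last round on the path to $r$ in which CAP changed $w_i$. Then $w^r\le w^a$ and $w^r_i=w^a_i$, so (1) gives $\tau_i(w^r)\ge\tau_i(w^a)\ge\kappa/2$. There are at most $2p/\kappa=m/2$ such indices. Since $|S_r|>m/2$, some weight equals $1$.

The sum of $\kappa_r$ over the phase is at most $mK\kappa=4Kp$. Summing over the phases gives the first inequality.

For the second, the first round of the phase has $e_r=p$. Consider any other round $r$, with parent $a$. Let $D=S_a\setminus S_r$, so that $|D|=r-a$. Let $G$ be the set of indices changed by CAP in round $r$. In passing from $w^a$ to $w^r$:

- the rows in $D$ lose total leverage at most $|D|K\kappa$;
- each row in $G$ gains at least $(1-\frac1{2K})\kappa_r-\kappa_a\ge\kappa/2$;
- no other row loses leverage.

The total is conserved, so $|G|\le2K|D|$.

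Let $v=A_a\beta$. The vector $A_r\beta$ agrees with $v$ outside $D\cup G$, and differs from it by at most $|v_i|$ in each coordinate $i\in D\cup G$. Thus $\|(I-P_r)v\|^2\le\sum_{i\in D\cup G}v_i^2$. Summing over an orthonormal basis of the range of $P_a$ gives

$$
\|(I-P_r)P_a\|_F^2\le\sum_{i\in D\cup G}\tau_i(w^a)\le3K^2\kappa\,(r-a).
$$

Both projections have rank $p$, so the left side equals $p-\operatorname{tr}(P_aP_r)=e_r$.

Over the phase, $\sum(r-a)=\sum_{1\le j<m/2}2^{\nu(j)}\le Km/2$, because each value of $\nu$ contributes at most $m/2$. The phase therefore contributes at most $p+6K^3p$ to $\sum_r e_r$. There are at most $K$ phases. ∎

*Proof of Proposition 2.* Split $\sum_rQ_{r,i_r}$ into the terms with $s=a$ and the rest.

A term with $s=a$ equals $\tau_{i_r}(w^a)\le\kappa_a\le\kappa_r$. These terms total at most $K\sum_r\kappa_r\le4K^3p$.

Now fix a pair $a\preceq s$ with $a\ne s$. The indices $i_r$ are distinct, so this pair contributes at most $\|M_{a,s}\|_F^2$ over all $r$. Projections are contractions, so $\|M_{a,s}\|_F^2\le e_s$. Each $s$ has at most $K$ proper ancestors, so these terms total at most $7K^5p$.

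Finally, $\lambda_{r,i}^2\le4L^2(1/n+2KQ_{r,i})$ and $L^2\le CK$. ∎

### 3.3 Reusing the noise

Write $(\epsilon,0)=\Theta g^0$, where $g^0\sim N(0,I_{n+p})$ and $\Theta$ is diagonal with entries in $[0,1]$. Then $Z=(g^0,g^1,\dots,g^n)$ is a standard Gaussian vector. Put

$$
T_rZ=\Theta g^0+\sum_{0\ne a\preceq r}g^a .
$$

The linear map $T_r$ is deterministic, and $c^r=A_r^\top((\mu,0)+T_rZ)$. Define

$$
U_r=\sum_{s=1}^r\operatorname{range}(T_s^\top A_s),
$$

and let $\Pi_r$ be the orthogonal projection onto $U_r$, with $\Pi_0=0$. The certificate for round $r$ will be

$$
\zeta^r=T_r\Pi_rZ .
$$

The columns of $T_r^\top A_r$ lie in $U_r$, so $A_r^\top\zeta^r=A_r^\top T_rZ$. It remains to bound $\zeta^r_i=\langle\phi_{r,i},\Pi_rZ\rangle$, where $\phi_{r,i}$ is row $i$ of $T_r$.

**Claim 2.** $\|\Pi_r\phi_{r,i}\|_2^2\le2KQ_{r,i}$.

*Proof.* An element of $U_r$ has the form $F=\sum_{s=1}^rT_s^\top x^s$ with $x^s\in\operatorname{range}(P_s)$. In blocks,

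$$
F=(\Theta F_0,F_1,\dots,F_n),\qquad F_a=\sum_{1\le s\le r,\ a\preceq s}x^s .
$$

Set $x^0=0$. For $0\le a\le r$ we have $F_a=x^a+\sum_{\mathrm{pa}(b)=a}F_b$ and $(I-P_a)x^a=0$. Hence

$$
F_a=P_aF_a+(I-P_a)\sum_{\mathrm{pa}(b)=a}F_b .
$$

Since $F_b=0$ for $b>r$, induction from the leaves gives

$$
F_a=\sum_{1\le s\le r,\ a\preceq s}M_{a,s}F_s .
$$

Suppose $\|F\|_2=1$. Then $\sum_{s\ge1}\|F_s\|_2^2\le1$, and Cauchy–Schwarz yields

$$
(F_a)_i^2\le\sum_{1\le s\le r,\ a\preceq s}\|\mathrm{row}_i(M_{a,s})\|_2^2 .
$$

Also $|\langle\phi_{r,i},F\rangle|\le\sum_{a\preceq r}|(F_a)_i|$, a sum of at most $2K$ terms. A second use of Cauchy–Schwarz gives $\langle\phi_{r,i},F\rangle^2\le2KQ_{r,i}$. Now maximize over unit vectors $F\in U_r$. ∎

*Proof of Proposition 3.* Implement the draws in step 2(d) with uniform variables independent of $Z$, and condition on these variables. During step 2, the responses are accessed only through the vectors $c^s$. Since $\mu$ is fixed, $c^s$ is a function of $w^s$ and $\Pi_sZ$. Thus $w^{s+1}$ and $U_{s+1}$ are determined by $\Pi_1Z,\dots,\Pi_sZ$.

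We claim that, given this history, $(I-\Pi_s)Z$ is a standard Gaussian on $U_s^\perp$. This holds for $s=0$. If it holds for $s$, then $(\Pi_{s+1}-\Pi_s)Z$ and $(I-\Pi_{s+1})Z$ are conditionally independent standard Gaussians on their respective subspaces. So it holds for $s+1$.

Consequently, for every fixed vector $\phi$ and real number $\alpha$, the process

$$
\exp\Big(\alpha\langle\phi,\Pi_sZ\rangle-\tfrac12\alpha^2\|\Pi_s\phi\|_2^2\Big),\qquad s=0,\dots,n,
$$

is a martingale with mean $1$. For a fixed $\rho>0$, take $\alpha=\pm L/\rho$. Markov's inequality gives

$$
\Pr\big(|\langle\phi,\Pi_rZ\rangle|>L\rho\ \text{ and }\ \|\Pi_r\phi\|_2\le\rho\big)\le2e^{-L^2/2}\le2n^{-18}. \tag{2}
$$

Each $M_{a,s}$ is a contraction, so $Q_{r,i}\le2Kn$ and

$$
n^{-1/2}\le\rho_{r,i}\le5K\sqrt n . \tag{3}
$$

This interval contains at most $3n$ powers of two. Apply (2) to each of them, with $\phi=\phi_{r,i}$, for all $r\le n$ and $i\le n+p$. By Claim 2, outside an event of probability $12n^{-15}$, we have $|\zeta_i^r|\le L\rho_{r,i}$ for all $r$ and $i$. ∎

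### 3.4 Approximation Algorithm

Define the loss of index $i$ in round $r$ by

$$
\ell_{r,i}=\tfrac12\min\big\{\big((v_i^r)^+-\mu_i\big)^2,\,4L^2\big\}+(v_i^r)^+(u_i^*)^- .
$$

The second term is what allows step 4 to turn the separate predictions into a single ReLU.

**Claim 3.** *In a certified round,*

$$
\sum_i\pi_i^r\,\ell_{r,i}\le\frac1n+2\sum_i\pi_i^r\big(L\lambda_{r,i}+\lambda_{r,i}^2\big).
$$

*Proof.* Drop the index $r$ where it is clear, and let $\zeta$ be a certificate. Put

$$
\Delta_i=v_i^+-\mu_i,\qquad d_i=v_i-u_i^*=\Delta_i-v_i^-+(u_i^*)^-,\qquad b_i=\lambda_i-\zeta_i\in[0,2\lambda_i].
$$

The objective in step 2(c) is convex and differentiable, and $\beta^*\in\mathcal B$. First-order optimality gives

$$
\sum_iw_i(v_i^++\lambda_i)d_i\le\langle\hat c,\beta^r-\beta^*\rangle\le\sum_iw_i(\mu_i+\zeta_i)d_i+\frac1n .
$$

In the last step, the rounding of $c$ and the last $p$ rows of $A_r$ contribute at most $2R\delta p(1+5LK\sqrt n)\le1/n$, by (3). Rearranging,

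$$
\sum_iw_i\Delta_id_i\le\frac1n-\sum_iw_ib_id_i .
$$

For each $i$ we have

$$
\Delta_id_i=\Delta_i^2+v_i^+(u_i^*)^-+\mu_iv_i^-,\qquad
-b_id_i\le b_i(v_i^--\Delta_i)\le2\lambda_iv_i^-+\tfrac12\Delta_i^2+2\lambda_i^2 .
$$

Here $b_i\ge0$ allowed us to discard $-b_i(u_i^*)^-$, however large it is. Writing $J_i=\frac12\Delta_i^2+v_i^+(u_i^*)^-+\mu_iv_i^-$, we obtain

$$
\sum_iw_iJ_i\le\frac1n+2\sum_iw_i(\lambda_iv_i^-+\lambda_i^2). \tag{4}
$$

Next, $(L+v_i^-)\ell_i\le LJ_i$. This is immediate if $v_i\ge0$. If $v_i<0$, then $\ell_i=\frac12\min\{\mu_i^2,4L^2\}$ is at most both $\frac12\mu_i^2$ and $L\mu_i$, which again gives the inequality.

Let $W=\sum_iw_i(L+v_i^-)$. Then $\sum_i\pi_i\ell_i\le(L/W)\sum_iw_iJ_i$. By Claim 1, $W\ge L$. Both $w_iv_i^-/W$ and $w_iL/W$ are at most $\pi_i$. Multiplying (4) by $L/W$ therefore proves the claim. ∎

*Proof of Theorem 1.* For one run, let $\mathcal L$ be the sum of $\ell_{r,i_r}$ over the certified rounds. Whether round $r$ is certified is determined by $Z$ and $i_1,\dots,i_{r-1}$. Given these, $i_r$ has law $\pi^r$. Claim 3, Cauchy–Schwarz and Proposition 2 give

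$$
\mathbb E[\mathcal L\mid Z]\le1+2\,\mathbb E\Big[\sum_r\big(L\lambda_{r,i_r}+\lambda_{r,i_r}^2\big)\,\Big|\,Z\Big]\le\Lambda:=C\big(K^4\sqrt{pn}+K^7p\big).
$$

Given $\epsilon$, the $K$ runs are independent, and each has $\mathcal L>4\Lambda$ with probability at most $1/4$. Consider the following four events:

- some run has $\mathcal L\le4\Lambda$;
- every round of every run is certified;
- $|\epsilon_i|\le L-1$ for all $i$;
- the conclusion of Proposition 1 holds.

Their failure probabilities are at most $n^{-2}$, $12Kn^{-15}$, $2n^{-10}$ and $n^{-3}$, respectively. The sum is below $1/n$. Assume that all four hold, and fix a run with $\mathcal L\le4\Lambda$.

The interval in step 3 contains $\mu_i$. So for $i=i_r$, the number $\hat\mu_i$ lies between $(v_i^r)^+$ and $\mu_i$, within distance $2L$ of $\mu_i$. If $(u_i^*)^->0$, then $\mu_i=0$ and hence $\hat\mu_i\le(v_i^r)^+$. It follows that

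$$
H(\beta^*)\le\sum_r\ell_{r,i_r}\le4\Lambda .
$$

Let $\beta'$ be the output of this run. Every $\beta$ satisfies $\|u(\beta)^+-\hat\mu\|_2^2\le2H(\beta)$, and $H(\beta')\le H(\beta^*)$. Thus

$$
\mathcal E(\beta')\le2\|u(\beta')^+-\hat\mu\|_2^2+2\|\hat\mu-\mu\|_2^2\le32\Lambda .
$$

Since $f(\hat\beta)\le f(\beta')+1$, Proposition 1 gives $\mathcal E(\hat\beta)\le C\Lambda$.

It remains to bound the running time. CAP lowers $w_i$ only when $w_i^2\|X_i\|_2^2/\delta^2\ge\tau_i>1/n$. Hence every nonzero weight is a power of $1-\frac1{4K}$ with polynomially bounded exponent, and CAP takes polynomially many steps. All projections, and the numbers $\lambda_{r,i}$, are rational of polynomial size.

After introducing variables $z_i\ge\max\{0,u_i(\beta)\}$, steps 2(c) and 4 become rational convex quadratic programs. Such programs can be solved exactly in polynomial time [17]. Bit lengths do not accumulate, because $\beta^r$ affects later rounds only through $i_r$.

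Finally, given $\epsilon$ and the earlier rounds, each coordinate of $c^r/\delta$ is Gaussian with variance at least $1$. It lies within $2^{-k}$ of an integer with probability $O(2^{-k})$. So $\hat c^r$ is determined exactly by an expected polynomial number of bits of $y$ and the $g^a$. ∎

*Proof of Corollary 1.* With probability at least $1-e^{-n/16}\ge1-1/n$, we have $f(\beta^*)=\|\epsilon\|_2^2\ge n/2$. On this event and the four above, Proposition 1 gives

$$
z_{\rm opt}\ge n/2-Cp\log n\ge n/4,\qquad f(\hat\beta)-z_{\rm opt}\le2\mathcal E(\hat\beta)+Cp\log n .
$$

Since $n\ge Cp\log^6n$, the last expression is $O(\sqrt{pn}\log^4n)$. ∎

### 3.5 Optimality

The notation of Sections 3.2–3.4 is no longer in use. The reduction rests on the identity

$$
\mathbf 1[z=0]=\max\{0,1-z^2\}\qquad(z\in\mathbb Z).
$$

For $z=\langle s,x\rangle$, the right side is a ReLU in the quadratic features of $x$. We approximate the left side by an average of cosines that LWE samples let us simulate.

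*Proof of Theorem 2.* We first rule out (a), even with success probability $3/5$.

**Parameters.** Let $n=d^c$, where the integer $c$ is sufficiently large in terms of $\gamma$ and $\eta$. Put

$$
B=\Big\lfloor\frac p{d^2+1}\Big\rfloor,\quad n_0=\Big\lfloor\frac nB\Big\rfloor,\quad M=\lceil d^4\sqrt{n_0}\rceil,\quad T=2dM,\quad\theta=\frac1d .
$$

For large $d$ we have $B\ge p/(4d^2)$ and $n_0\ge n/(2B)\ge d^{15}$. Use LWE with the least prime $q\ge d^{c+9}$, so that $q\ge4M^2$. We may condition $\chi$ on $[-d,d]$, which changes the whole experiment by $o(1)$ in total variation. In particular, $\|s\|_1\le d^2$.

**Ideal blocks.** A block consists of $n_0$ independent pairs $(x,Y)$. Here $x=x'-x''$, with $x',x''$ independent and uniform in $\{0,\dots,T-1\}^d$.

- In a *null* block, $Y\sim N(0,1)$ independently of $x$.
- In a *planted* block with secret $s$, $Y=\theta\,\mathbf 1[\langle s,x\rangle=0]+N(0,1)$.

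Use the $d^2+1$ features $(1,(x_jx_k)_{j,k})$. Both kinds of block follow (Model) with $t=0$. Their parameters are $0$ and $\theta(1,(-s_js_k)_{j,k})$, respectively.

The variable $\langle s,x'\rangle$ takes at most $d^2T$ values. By Cauchy–Schwarz, $\Pr(\langle s,x\rangle=0)\ge1/(d^2T)$. The expected number of such points in a block is therefore at least $\sqrt{n_0}/(4d^7)$, which tends to infinity. With probability $1-o(1)$, the mean vector of a planted block has squared norm at least

$$
\Gamma=\frac{\sqrt{n_0}}{8d^9}.
$$

**Claim 4.** *A polynomial-time procedure maps LWE samples with secret $s$ to a planted block with secret $s$, and uniform samples to a null block, up to total variation distance $o(1)$.*

*Proof.* We generate each pair $(x,Y)$ independently. Choose a uniform prime $m\in[M,2M]$, a uniform $k\in\{1,\dots,m-1\}$, and a uniform $x''$. Let $h=\lfloor q/m\rfloor$. Repeat the following until an attempt is accepted.

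1. Take a fresh input sample $(a,b)$, with $a\in\{0,\dots,q-1\}^d$. Reject if some $a_j\ge mh$. Otherwise put $a_j'=\lfloor a_j/h\rfloor$.
2. Choose each $x_j'$ uniformly among the integers in $[0,m\lceil T/m\rceil)$ with $k(x_j'-x_j'')\equiv a_j'\pmod m$. Reject if some $x_j'\ge T$.

An attempt is accepted with probability at least $(1-dm/q)(1+1/d)^{-d}\ge1/3$. Stopping after $d$ attempts per pair thus costs $o(1)$ in total.

Given $m,k,x''$, the vector $a'$ from step 1 is uniform modulo $m$. So the accepted $x'$ is uniform in $\{0,\dots,T-1\}^d$. Hence $x=x'-x''$ has the required law and is independent of $(m,k)$.

Put $\omega=\cos(2\pi b/q)$ for the accepted sample. For uniform input, $\mathbb E[\omega\mid x]=0$.

For LWE input, fix $s$ and write $z=\langle s,x\rangle$. Since $q\ge m^2$, we have $|a_j/q-a_j'/m|\le1/m$. Together with $a'\equiv kx\pmod m$, this gives

$$
\omega=\cos(2\pi kz/m)+O(d^2/M).
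$$

The average of this cosine over $k$ is $1$ if $m$ divides $z$, and $-1/(m-1)$ otherwise. Now $|z|\le d^2T<M^2$. So a nonzero $z$ is divisible by at most one of the $\Omega(M/\log M)$ primes in $[M,2M]$. As $\log M=O(\log d)$,

$$
\mathbb E[\omega\mid x]=\mathbf 1[z=0]+O(d^2/M). \tag{5}
$$

It remains to produce a Gaussian response. Let $\varphi_\theta$ be the density of $N(\theta,1)$, and define

$$
\psi(y)=\Big(\frac{\varphi_\theta(y)}{\varphi_0(y)}-1\Big)\,\mathbf 1\Big[\,|y-\theta/2|\le\frac1{2\theta}\Big].
$$

Since $\varphi_\theta(y)/\varphi_0(y)=e^{\theta(y-\theta/2)}$, we have $|\psi|<2/3$. Symmetry about $\theta/2$ gives $\int\varphi_0\psi=0$. We may therefore draw $Y$ from the density $\varphi_0(1+\omega\psi)$. Given $x$, the response has density $\varphi_0(1+\mathbb E[\omega\mid x]\,\psi)$.

For uniform input this density is $\varphi_0$. For LWE input, (5) shows that its $\chi^2$-divergence from $\varphi_0(1+\mathbf 1[z=0]\psi)$ is $O(d^4/M^2)$. Over the whole block, the Kullback–Leibler divergence is then $O(n_0d^4/M^2)=o(1)$. By Pinsker's inequality, so is the total variation distance.

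Finally, $\varphi_0(1+\psi)$ equals $\varphi_\theta$ outside a set of probability $e^{-\Omega(d^2)}$, so replacing one by the other also costs $o(1)$. Any polynomial number of bits of $Y$ can be sampled in polynomial time with exponentially small error. ∎

**The distinguisher.** Apply Claim 4 to the challenge samples to obtain one block. Generate $B-1$ further ideal blocks independently. Make each one null or planted with probability $1/2$, using a fresh secret. Insert the challenge block at a uniformly random position.

Give the blocks disjoint sets of features. Pad to $p$ features with zeros, and to $n$ samples with zero inputs and $N(0,1)$ responses. The entries of $X$ are at most $T^2\le n^2$ in absolute value, and $\|\beta^*\|_\infty\le d\le n$.

Run the supposed algorithm. Declare a block planted if the restriction of $\hat\mu$ to it has squared norm greater than $\Gamma/4$. Output the verdict on the challenge block.

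Suppose that the challenge is LWE or uniform with probability $1/2$ each. At a cost of $o(1)$, replace its block by an ideal one. Then all $B$ blocks are i.i.d., and the challenge position is independent of the instance and the block types. Given the design, the types and the secrets, the instance follows (Model) exactly.

Apart from an expected $o(B)$ planted blocks whose mean has squared norm below $\Gamma$, every misclassified block contributes at least $\Gamma/4$ to the squared error. Moreover,

$$
B\Gamma\ge\frac{\sqrt{pn}}{23\,d^{10}} .
$$

For $c>11/\eta$, this gives $\sqrt{pn}\,n^{-\eta}=o(B\Gamma)$. Whenever the algorithm succeeds, it therefore misclassifies only $o(B)$ further blocks. The verdict on the challenge is correct with probability at least $3/5-o(1)$. This is an advantage of $1/5-o(1)$, contradicting LWE.

**Part (b).** With probability $1-o(1)$ we have $z_{\rm opt}\le f(\beta^*)\le2n$. By Proposition 1, an algorithm for (b) would achieve

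$$
\mathcal E(\beta)\le4\sqrt{pn}\,n^{-\eta}+Cp\log n\le\sqrt{pn}\,n^{-\eta'},\qquad \eta'=\tfrac12\min\Big\{\eta,\frac{1-\gamma}2\Big\},
$$

with probability $2/3-o(1)\ge3/5$. We have just shown that this is impossible. ∎
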